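# Finding maximum correlations: a short proof of the linear bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Fillmore's theorem that, under a uniform model, his search for the most correlated pair among $p$ variables evaluates $\Theta(p)$ correlations on average. The proof reduces the count to the area of an ellipse. It also gives the leading constant and an error term, for every fixed order of the pairs.

## 1 Introduction

Some learning methods, such as treelets [1], must repeatedly locate the two most correlated variables in a dataset. With $p$ variables, exhaustive search evaluates $p(p-1)/2$ correlations, each at the cost of a pass through the data.

Fillmore [2] proposed comparing every variable with a single "bridge" variable and using the results to rule out most pairs. Similar pruning by reference points is used to find time series motifs [3]. Modeling the correlations as independent and uniform, he found the expected number of surviving pairs to be $\Theta(p)$. His proof, the only earlier one we know of, has three stages. It derives the exact distribution of the pruning bound, expands an integral against that distribution by Watson's lemma, and applies Euler–Maclaurin summation.

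In this paper, we prove the theorem, including its constant, without any of these three devices. The observation is that squaring the pruning test turns it into the inequality for an ellipse, outside one unlikely event. The same event accounts for the dependence between the bound and the running maximum, which [2] treats as independent.

After fixing notation (§2), we examine the test at a fixed threshold (§3) and recall the algorithm (§4). We then prove the theorem, as it is formalized in [2] (§5). The whole proof consists of Lemma 1, Lemma 2 and one sum. Finally, we explain why that formalization is needed (§6).

## 2 Problem formulation and notation

Let $\rho_{ij}=\rho_{ji}\in[-1,1]$ be the sample correlation of the variables $X_i$ and $X_j$, for $1\le i,j\le p$, so that $\rho_{ii}=1$. The goal is to maximize $\rho_{ij}$ over the $m:=p(p-1)/2$ pairs $i<j$.

For $x,y\in[-1,1]$, write
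$$r(x,y):=xy+\sqrt{(1-x^2)(1-y^2)}.$$
All constants implied by $O(\cdot)$ are absolute.

## 3 Warm-up

The algorithm will compare $r(x,y)$ with a changing threshold. We first hold the threshold fixed.

**Lemma 1.** *For $-1<z<1$, let*
$$D_z:=\{(x,y)\in\mathbb R^2:\ x^2+y^2-2xyz<1-z^2\}.$$

*(a) If $|x|,|y|\le z$, then $r(x,y)>z$ exactly when $(x,y)\in D_z$.*

*(b) A uniform point of $[-1,1]^2$ lies in $D_z$ with probability $\frac{\pi}{4}\sqrt{1-z^2}$.*

*Proof.* (a) Here $xy\le z$, so both sides of $\sqrt{(1-x^2)(1-y^2)}>z-xy$ are nonnegative. Square them and cancel $x^2y^2$.

(b) The inequality defining $D_z$ can be written as
$$x^2+\frac{(y-xz)^2}{1-z^2}<1.$$
Thus $D_z$ is the unit disk, scaled vertically by $\sqrt{1-z^2}$ and then sheared, and its area is $\pi\sqrt{1-z^2}$. Its points satisfy $|x|<1$ and, by symmetry, $|y|<1$. So it lies inside the square, which has area $4$. □

These ellipses are well known as the cross-sections of the set of $3\times3$ correlation matrices (see Rousseeuw and Molenberghs [4]).

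## 4 The algorithm

Sample correlations satisfy $\rho_{ij}\le r(\rho_{ib},\rho_{jb})$ for all $i,j,b$ (Langford, Schwertman, and Owens [5]). This inequality motivates the following procedure, which is Algorithm 2 of [2].

**Algorithm 1 (Fillmore).** Fix a bridge index $b$, and start with $\rho^*=-\infty$.

1. Evaluate $\rho_{ib}$ for every $i\ne b$.
2. Visit the pairs $i<j$ in a fixed order. Whenever $r_{ij}:=r(\rho_{ib},\rho_{jb})$ exceeds $\rho^*$, evaluate $\rho_{ij}$ and replace $\rho^*$ by $\max\{\rho^*,\rho_{ij}\}$.
3. Return a pair attaining $\rho^*$.

On any dataset, a skipped pair has $\rho_{ij}\le r_{ij}\le\rho^*$. Hence $\rho^*$ is always the largest correlation among all pairs visited so far, whether evaluated or not. The analysis in [2] defines the cost through this description.

## 5 Analysis of the algorithm

**Theorem 1.** *Let the $\rho_{ij}$, $i<j$, be independent and uniform on $[-1,1]$. For every fixed bridge and order of the pairs, the number $v_m$ of pairs whose bound exceeds all earlier correlations satisfies*
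$$E[v_m]=\left(\frac{\pi}{2}\right)^{3/2}p+O(\sqrt p)=\Theta(p).$$

The order of growth is Theorem 1 of [2], and the constant is the one found at the end of its proof. Including the $p-1$ evaluations of step 1 leaves the total $\Theta(p)$.

The precise definition of the count is the same as in [2].

**Definition 1.** If $(i,j)$ is the $t$-th pair visited, put $\rho_t:=\rho_{ij}$ and $r_t:=r_{ij}$. Let $\kappa_t$ be the indicator of the event $r_t>\max\{\rho_1,\dots,\rho_{t-1}\}$, where $\max\emptyset=-\infty$. Let $v_m:=\kappa_1+\dots+\kappa_m$.

We estimate each $E[\kappa_t]$ using the ellipse (Lemma 2), and then add the estimates.

**Lemma 2.** *If the $t$-th pair $(i,j)$ does not contain $b$, then*
$$E[\kappa_t]=\frac{\pi^{3/2}}{4\sqrt t}+O\!\left(\frac1t\right).$$

*Proof.* We may assume $t\ge4$. Put $x=\rho_{ib}$ and $y=\rho_{jb}$. Delete these two entries from the list $\rho_1,\dots,\rho_{t-1}$ if they occur there, and let $z$ be the largest of the $k$ remaining entries. Then $t-3\le k\le t-1$, and $x,y,z$ are independent.

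If $|x|,|y|\le z$, then $z$ is the maximum of the whole list, so by Lemma 1(a), $\kappa_t=1$ exactly when $(x,y)\in D_z$. Given $z$, each of the events $|x|>z$ and $|y|>z$ has probability at most $1-z$. Lemma 1(b) therefore gives
$$\Big|E[\kappa_t]-\frac{\pi}{4}E\big[\sqrt{1-z^2}\big]\Big|\le 2E[1-z].\tag{1}$$

Now $w=(1+z)/2$ is the maximum of $k$ independent uniform variables on $[0,1]$, so it has density $kw^{k-1}$. The right side of (1) is thus $4/(k+1)$, and Euler's beta integral gives
$$E\big[\sqrt{1-z^2}\big]=2k\int_0^1w^{k-1/2}(1-w)^{1/2}\,dw=\frac{\sqrt\pi}{k+1}\cdot\frac{\Gamma(k+\frac12)}{\Gamma(k)}.$$
The last ratio lies between $\sqrt{k-1/2}$ and $\sqrt k$.¹ So this expectation is $\sqrt{\pi/t}+O(1/t)$, and (1) gives the claim. □

*Proof of Theorem 1.* Let $B$ be the set of the $p-1$ steps whose pair contains $b$. For $t\in B$ we have $r_t=r(\rho_t,1)=\rho_t$, so $E[\kappa_t]=1/t$ by symmetry. Since $\sum_{t\le m}t^{-1/2}=2\sqrt m+O(1)$ and $\sum_{t\in B}t^{-1/2}\le2\sqrt p$, Lemma 2 yields
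$$E[v_m]=\frac{\pi^{3/2}}{4}\sum_{t\le m,\ t\notin B}\frac1{\sqrt t}+O(\log p)=\frac{\pi^{3/2}}{2}\sqrt m+O(\sqrt p).$$
Finally, $\sqrt m=p/\sqrt2+O(1)$. □

¹ This classical estimate (cf. Wendel [6]) needs only the Cauchy–Schwarz inequality. Applied to the integral defining $\Gamma$, it gives $\Gamma(s+\frac12)^2\le\Gamma(s)\Gamma(s+1)$. Take $s=k$ and $s=k-\frac12$, and use $\Gamma(s+1)=s\Gamma(s)$.

## 6 Discussion and future work

The proof shows where the linear growth comes from. After $t$ steps, the running maximum is at distance of order $1/t$ from $1$. The ellipse then has width of order $1/\sqrt t$, and these widths sum to order $\sqrt m$, which is order $p$.

One point about the model deserves care, although it plays no part in the proof. An array of independent uniform entries need not be the correlation matrix of any dataset (see, e.g., [7]), and it can violate $\rho_{ij}\le r_{ij}$. If Algorithm 1 is run verbatim on such an array, it may skip a record value, after which $\rho^*$ lags behind the running maximum. Fillmore explicitly identifies his theorem with the claim $E[v_m]=\Theta(p)$, which is what we have proved. This identification is necessary, because the linear bound is false for the verbatim run.

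**Proposition 1.** *If Algorithm 1 is run verbatim on independent uniform entries, the number $N$ of pairs passing its test satisfies $E[N]=\Omega(p^{4/3})$.*

*Proof.* Let $p$ be large, and put $L=\lceil p^{2/3}\rceil$, $K=\lfloor p^{4/3}/4\rfloor$ and $a=1-5p^{-4/3}$. For $i\neq b$, write $\rho_{ib}=\cos\theta_i$ with $\theta_i\in[0,\pi]$, so that $r_{ij}=\cos(\theta_i-\theta_j)$. Cut $[0,\pi]$ into $L$ equal intervals. By Cauchy–Schwarz, at least $(p-1)^2/(2L)-(p-1)/2\ge K$ pairs have both angles in the same interval. Each such pair has $r_{ij}\ge1-\pi^2/(2L^2)>a$.

The algorithm decides whether to read a non-bridge entry before seeing its value. We may therefore supply the values it reads, in order, from independent uniform variables $u_1,u_2,\dots$, independent of the bridge entries. With probability $((1+a)/2)^{K+p-1}\to e^{-5/8}$, the $p-1$ bridge entries and $u_1,\dots,u_K$ are all at most $a$. On this event $N\ge K$, since otherwise $\rho^*$ would never exceed $a$ and all the pairs found above would pass. □

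A natural next step is to analyze a model that produces only valid correlation matrices. There the two counts coincide, but the independence used in Lemma 2 would need a substitute.
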